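# Deciding Whether the Likelihood Has a Local Maximum is NP-hard for Mixtures of Gaussians with Unequal Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

When each component of a Gaussian mixture has its own covariance, with no lower bound, the likelihood is unbounded and is customarily maximized only locally. This paper shows that, when the dimension is part of the input, it is NP-hard to decide whether a local maximum exists, and NP-hard to find even a coarse approximate one when it does. It is also NP-hard to decide whether the EM algorithm degenerates from almost every starting point. These results hold for every fixed number $k\ge2$ of components, and for spherical, diagonal and full covariances. For spherical components and $k\ge 3$, they survive inverse-polynomial perturbation of the data.

**Keywords:** Mixtures of Gaussians, local maxima, EM algorithm, degeneracy, NP-hardness

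## 1. Introduction

Write $N(x;\mu,\Sigma)$ for the Gaussian density on $\mathbb R^d$ with mean $\mu$ and positive definite covariance $\Sigma$. Three families of covariances are in common use: *spherical* ($\Sigma=\sigma^2I$), *diagonal*, and *full*. Fix one of them, and let $\Theta$ be the set of mixtures $\theta=(\pi_j,\mu_j,\Sigma_j)_{j=1}^k$ with positive weights summing to one. On data $x_1,\dots,x_n\in\mathbb R^d$, the *log-likelihood* and the *responsibilities* of $\theta$ are

$$LL(\theta)=\sum_{i=1}^n\ln\sum_{j=1}^k\pi_jN(x_i;\mu_j,\Sigma_j),\qquad r_{ij}=\frac{\pi_jN(x_i;\mu_j,\Sigma_j)}{\sum_{\ell}\pi_\ell N(x_i;\mu_\ell,\Sigma_\ell)}.$$

For $k\ge2$ there is no global maximum, because a component can shrink onto a data point (Day, 1969). The classical response is to use a *local* maximum in $\Theta$ as the estimate. Under regularity conditions, one of the local maxima is consistent and efficient (Kiefer, 1978; Redner and Walker, 1984). In practice one runs the EM algorithm (Dempster et al., 1977) and restarts it whenever a component collapses (McLachlan and Peel, 2000; Biernacki and Chrétien, 2003).

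Tosh and Dasgupta (2018) proved that *global* maximization is NP-hard for spherical mixtures, once the variances are tied or bounded below. Their theorem does not address the task that EM attempts, and local maximization is usually regarded as the tractable substitute. We show that in the unconstrained model the substitute is NP-hard as well.

To keep numerical precision out of the question, we accept very rough answers. Let $Q$ be the linear span of the log-densities in the family. Its basis consists of $1$ and the coordinates $x^{(a)}$, together with $\|x\|^2$ (spherical), the squares of the coordinates (diagonal), or all quadratic monomials (full). Let $\nu_j=n\pi_j$, let $\mathbb E_j$ be expectation under the $j$th component, and let $\|h\|_j^2=\mathbb E_jh^2$. Call $\theta$ an *approximate local maximum* if, for all $j$ and all $h\in Q$,

$$\Big|\sum_i r_{ij}h(x_i)-\nu_j\mathbb E_jh\Big|\ \le\ \tfrac14\,\nu_j\|h\|_j, \tag{1}$$

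$$\sum_i r_{ij}(1-r_{ij})\,h(x_i)^2\ \le\ 2\,\nu_j\|h\|_j^2. \tag{2}$$

These are the first- and second-order conditions for changing one component at a time, with constant slack. Every local maximum, strict or not, satisfies them with $0$ in place of $1/4$ and $1$ in place of $2$ (Section 2.1). At the other extreme, call a local maximum *stable* if its Hessian is negative definite.

> EXISTENCE OF A LOCAL MAXIMUM: EXISTS-LOCAL
> *Input*: Points $x_1,\dots,x_n\in\mathbb Q^d$.
> *Output*: "Yes" if $LL$ has a stable local maximum; "no" if it has no approximate local maximum. Otherwise, either answer is allowed.

> FINDING A LOCAL MAXIMUM: FIND-LOCAL
> *Input*: Points $x_1,\dots,x_n\in\mathbb Q^d$ for which $LL$ has a stable local maximum.
> *Output*: Any approximate local maximum with rational parameters.

No requirement is placed on the likelihood of the output. For a bounded function with Lipschitz Hessian, approximate second-order points can be found in polynomially many steps (Nesterov and Polyak, 2006). Here the obstacle is that the ascent can run into a singularity.

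### 1.1 Spherical components

**Theorem 1** *For spherical components and every fixed $k\ge2$,* EXISTS-LOCAL *and* FIND-LOCAL *are NP-hard, even for points in $\{-1,0,1\}^d$.*

Tosh and Dasgupta pad the data with zero coordinates so that near-optimal mixtures behave like hard clusterings. We use their device, and show that it has this effect on every approximate local maximum, however poor its likelihood. We then add a few points that destabilize every clustering other than those encoding a satisfying assignment. With three or more components, this determines the local maxima completely.

**Theorem 2** *Fix $k\ge3$ and take spherical components. There are a constant $c$ and a polynomial-time map from Boolean circuits to sets of $n$ distinct points in $\{-1,0,1\}^d$ such that the following hold, even after each point is moved arbitrarily by a distance of at most $n^{-c}$:*

- *Every local maximum is stable. Up to relabeling of the components, the local maxima are in bijection with the satisfying inputs of the circuit.*
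- *A satisfying input can be computed in polynomial time from any approximate local maximum.*

In this setting, counting local maxima is therefore #P-hard. By Valiant and Vazirani (1986), unless NP = RP, FIND-LOCAL has no polynomial-time algorithm even when the local maximum is unique up to relabeling. Hardness also persists under Gaussian noise of small inverse-polynomial magnitude. Under such noise, by contrast, Lloyd's $k$-means algorithm terminates in expected polynomial time (Arthur et al., 2011).

Several earlier results concern local optima. Jin et al. (2016) show that mixture likelihoods can have bad local maxima that trap EM. Manthey et al. (2024) prove that Hartigan–Wong local search for $k$-means, where a solution always exists, is PLS-complete. Closest in form is the theorem of Ahmadi and Zhang (2022) that it is NP-hard to decide whether a quartic polynomial has a local minimizer. Their instances have an obvious second-order point, whose status is hard to determine. In ours, the difficulty is to reach any second-order point.

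Theorems 1 and 2 are proved in Section 3.

### 1.2 Diagonal and full covariances

Zero padding is unavailable for the other two families, since it makes every fitted covariance singular. Different reductions give the same conclusion.

**Theorem 3** *For diagonal covariances, and for full covariances,* EXISTS-LOCAL *and* FIND-LOCAL *are NP-hard for every fixed $k\ge2$, even when the coordinates are polynomially bounded integers.*

This is proved in Section 4.

### 1.3 Consequences for EM

Say that a run of EM *degenerates* if its iterates are not contained in any compact subset of $\Theta$. The means and covariances of a run are bounded, so this means that some weight or covariance eigenvalue comes arbitrarily close to zero.

**Theorem 4** *Fix $k\ge2$ and any of the three families. It is NP-hard to distinguish between data sets on which*

- *EM converges to a stable local maximum from a nonempty open set of starting points, and those on which*
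- *EM degenerates from Lebesgue-almost every starting point.*

*For spherical components and $k\ge3$, this remains true under the perturbations of Theorem 2.*

This is proved in Section 5. The hardness of FIND-LOCAL adds that, unless NP = RP, no rule for initializing and restarting EM reliably reaches an approximate local maximum in polynomial time, even on data for which good starting points exist.

All of these are worst-case results in growing dimension. The spherical instances with $k=2$ contain repeated points, and those of Theorem 3 are not in general position. We claim no robustness to perturbation for them.

## 2. Local maxima and hard partitions

### 2.1 Natural parameters

Represent a mixture by $q=(q_1,\dots,q_k)\in Q^k$, where $e^{q_j}=\nu_jN(\cdot\,;\mu_j,\Sigma_j)$. Let $\Omega\subset Q^k$ be the open convex set on which every $e^{q_j}$ is integrable, and define

$$\mathcal L=G-A,\qquad G(q)=\sum_i\ln\sum_je^{q_j(x_i)},\qquad A(q)=\sum_j\int e^{q_j}.$$

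Each point of $\Omega$ is obtained uniquely by adding a common constant $t$ to the representation of some $\theta\in\Theta$, and there $\mathcal L=LL(\theta)+n\ln n+n(t-e^t)$. So local maxima of $LL$ correspond to those of $\mathcal L$, and stable ones to stable ones. In a direction $h=(h_1,\dots,h_k)$,

$$\nabla G[h]=\sum_{i,j}r_{ij}h_j(x_i),\qquad \nabla A[h]=\sum_j\nu_j\mathbb E_jh_j,$$

$$\nabla^2G[h,h]=\sum_i\operatorname{Var}_{j\sim r_i}\big(h_j(x_i)\big),\qquad \nabla^2A[h,h]=\sum_j\nu_j\|h_j\|_j^2.$$

Directions with a single nonzero entry show that every local maximum satisfies (1) and (2), with constants $0$ and $1$.

Let $\operatorname{resp}(q)$ be the matrix of responsibilities. For an $n\times k$ matrix $r$ whose rows are probability vectors, let $\operatorname{fit}(r)$ be the solution $q$ of

$$\int h\,e^{q_j}=\sum_ir_{ij}h(x_i)\qquad\text{for all } j \text{ and all } h\in Q. \tag{3}$$

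This is the usual weighted estimate of weights, means and covariances. It exists whenever those covariances are nonsingular. An EM step is $F=\operatorname{fit}\circ\operatorname{resp}$, so

$$\nabla A(F(q))=\nabla G(q),\qquad DF(q)=\big(\nabla^2A(F(q))\big)^{-1}\nabla^2G(q). \tag{4}$$

This description of EM is standard (Dempster et al., 1977; Kunstner et al., 2021).

Component $j$ *owns* $x_i$ if $r_{ij}\ge3/4$. For rational parameters, responsibilities can be computed to constant accuracy in polynomial time, which identifies the owner of every point that has one.

### 2.2 From a partition to a local maximum

Let $(S_1,\dots,S_k)$ be a partition of the data with indicator matrix $r^\circ$, and suppose that $q^\circ=\operatorname{fit}(r^\circ)$ exists. The *gap* of the partition is

$$\Gamma=\min\{q^\circ_j(x)-q^\circ_\ell(x):\ x\in S_j,\ \ell\ne j\}.$$

**Lemma 5** *Suppose the data have diameter at most $\Delta$ and all covariance eigenvalues of $q^\circ$ are at least $\Delta^2/\kappa$. Let $P=7n^3\kappa^2$. If $\Gamma\ge\ln(30kP)$, then EM has exactly one fixed point whose responsibilities satisfy $\|r-r^\circ\|_\infty\le1/P$, and it is a stable local maximum.*

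**Proof** Let $\mathcal B$ be the closed convex set of matrices $r$ with probability rows and $\|r-r^\circ\|_\infty\le1/P$, where the norm is entrywise. Take $r\in\mathcal B$. The points of $S_j$ have weight at least $1/2$ in component $j$, so the $j$th covariance of $q=\operatorname{fit}(r)$ is at least $1/(2n)$ times that of $q^\circ$. Hence every data point has squared Mahalanobis distance $z\le2n\kappa$ from every component.

At a point with squared Mahalanobis distance $z$, the squares of the orthonormal Hermite polynomials of degree at most two sum to $1+(z^2+d)/2$. Also $\kappa\ge d$, since each fitted covariance has trace at most $\Delta^2$. By Cauchy–Schwarz,

$$h(x_i)^2\ \le\ \Big(1+\frac{4n^2\kappa^2+d}{2}\Big)\|h\|_j^2\ \le\ \frac{P}{2n}\|h\|_j^2\qquad(h\in Q). \tag{5}$$

Differentiate (3) in a direction $\dot r$ and then put $h=\dot q_j$. This gives $\nu_j\|\dot q_j\|_j^2\le n\|\dot r\|_\infty\max_i|\dot q_j(x_i)|$. Since $\nu_j\ge1/2$, (5) yields

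$$\max_{i,j}|\dot q_j(x_i)|\le P\|\dot r\|_\infty .$$

In particular $|q_j(x_i)-q_j^\circ(x_i)|\le1$ throughout $\mathcal B$. Therefore $r'=\operatorname{resp}(\operatorname{fit}(r))$ satisfies

$$\|r'-r^\circ\|_\infty\le ke^{2-\Gamma}<\frac1{4P},\qquad |\dot r'_{ij}|\le2r'_{ij}(1-r'_{ij})\,P\|\dot r\|_\infty\le\tfrac12\|\dot r\|_\infty .$$

So $\operatorname{resp}\circ\operatorname{fit}$ is a contraction of $\mathcal B$, with a unique fixed point $r^*$. Its derivative there has the same nonzero eigenvalues as $DF$ at $\operatorname{fit}(r^*)$. By (4), at this point $\nabla\mathcal L=0$ and $\nabla^2G\preceq\frac12\nabla^2A$, so $\nabla^2\mathcal L$ is negative definite. ■

By (5) and the bound on $\|r'-r^\circ\|_\infty$, the mixture $q^\circ$ itself satisfies (1) and (2). Thus all our instances of FIND-LOCAL have rational solutions of polynomial size.

## 3. Mixtures of spherical Gaussians

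### 3.1 Induced partitions

For a multiset $S$ containing at least two distinct points, let $\mu_S$ be its mean and $v_S$ the average squared distance of its points to $\mu_S$. The *cost* of $x$ under $S$ is

$$c_S(x)=\ln v_S+\frac{\|x-\mu_S\|^2}{v_S}.$$

If $S$ contains two points at distance $a$, then $v_S\ge a^2/(2|S|)$.

A partition $(S_1,\dots,S_k)$ is *proper* if it keeps equal points together and each part contains two distinct points. Its *margin* is the minimum of $c_{S_\ell}(x)-c_{S_j}(x)$ over $x\in S_j$ and $\ell\ne j$. Padding with zero coordinates does not affect these quantities.

**Lemma 6** *There is a polynomial $d_0$ with the following property. Suppose that any two data points are equal or at a distance in $[1,\Delta]$, that $2\le k\le n$ and $0<\gamma<1$, and that $d\ge d_0(n,\Delta,1/\gamma)$.*

*(a) At any approximate local maximum, every point has an owner, and the resulting partition is proper with margin greater than $-\gamma$.*

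*(b) Every proper partition with margin at least $\gamma$ arises in this way from exactly one local maximum, which is stable.*

**Proof** Take $d>64n^2$. Fix a component of an approximate local maximum and drop its index. Put $v=d\sigma^2$, $z_i=\|x_i-\mu\|^2/v$ and $\hat\nu=\sum_ir_i\le n$. With $h=1$, (1) gives $\frac34\nu\le\hat\nu\le\frac54\nu$.

The functions $\langle u,x-\mu\rangle$, for unit vectors $u$, have mean zero and squared norm $v/d$. The function $\|x-\mu\|^2-v$ has mean zero and squared norm $2v^2/d$. Substituting them into (1) and (2) gives

$$\Big\|\sum_ir_i(x_i-\mu)\Big\|\le\hat\nu\sqrt{v/d},\qquad\Big|\sum_ir_iz_i-\hat\nu\Big|\le\frac{\hat\nu}{\sqrt d}, \tag{6}$$

$$r_i(1-r_i)\max\Big\{z_i,\frac{(z_i-1)^2}{2}\Big\}\le\frac{3\hat\nu}{d}\qquad\text{for each } i. \tag{7}$$

The maximum in (7) is at least $1/4$, so every responsibility is within $24n/d$ of $0$ or $1$. The responsibilities of a point sum to one, so it has an owner.

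Let $S$ be the multiset owned by our component. By (7), $\sum_{i\notin S}r_iz_i\le6n\hat\nu/d$. Then (6) gives $\sum_{i\in S}r_iz_i\ge\hat\nu/2$, so $S$ is nonempty. If all its points coincided, we would have

$$\Big\|\sum_{i\in S}r_i(x_i-\mu)\Big\|=\Big(v\sum_{i\in S}r_i\sum_{i\in S}r_iz_i\Big)^{1/2}\ge\frac{\sqrt{\hat\nu v}}2 .$$

By Cauchy–Schwarz, the corresponding sum over $i\notin S$ has norm at most $\hat\nu\sqrt{6nv/d}$. With (6), this forces $d\le4\hat\nu(1+\sqrt{6n})^2\le48n^2$, a contradiction. So the partition is proper. In particular $v_S\ge1/(2n)$ and $\hat\nu\ge1$, and every mixing weight is at least $1/(2n)$.

Let $\bar\mu$ be the mean of the data under the weights $r_i/\hat\nu$, and $\bar v$ the weighted average squared distance to $\bar\mu$. By (6), $\|\bar\mu-\mu\|^2\le v/d$ and $|\bar v-v|\le2v/\sqrt d$. As $\bar v\le\Delta^2$, this gives $v\le2\Delta^2$. Since the $r_i$ are within $24n/d$ of the indicator of $S$, the pair $(\bar\mu,\bar v)$ is within $\mathrm{poly}(n,\Delta)/d$ of $(\mu_S,v_S)$. Hence $\ln v+z_i$ is within $\mathrm{poly}(n,\Delta)/\sqrt d$ of $c_S(x_i)$. Choose $d_0$ to make this error at most $\gamma/4$. Then for $x_i\in S_j$ and $\ell\ne j$,

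$$\Big|\ln\frac{r_{ij}}{r_{i\ell}}-\frac d2\big(c_{S_\ell}(x_i)-c_{S_j}(x_i)\big)\Big|\le\frac{d\gamma}{4}+\ln(2n). \tag{8}$$

Since $r_{ij}>r_{i\ell}$, part (a) follows once $d>4\ln(2n)/\gamma$.

For (b), the partition has gap at least $d\gamma/2-\ln n$, and we may take $\kappa=2nd\Delta^2$. The gap grows linearly in $d$ and $\ln P$ only logarithmically, so Lemma 5 provides a stable local maximum when $d_0$ is a large enough polynomial. By (8), any local maximum that induces the same partition has $\|r-r^\circ\|_\infty\le2nk\,e^{-d\gamma/4}\le1/P$. It is a fixed point of EM, so it is the one provided by Lemma 5. ■

### 3.2 Points from graphs

As in Aloise et al. (2009), we encode graphs by signed incidence vectors. Take a loopless multigraph with edge multiset $E$, and an integer $B\ge|E|$. Each edge gets a coordinate, equal to $1$ and $-1$ at its two ends and $0$ elsewhere. Each vertex gets enough private coordinates, equal to $1$, to bring its squared norm to $B$. The inner product of two distinct vertices is then minus the number of edges between them.

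For a set $S$ of $u\ge2$ vertices spanning $e(S)$ edges,

$$v_S=B-\|\mu_S\|^2=B\Big(1-\frac1u\Big)+\frac{2e(S)}{u^2}\ \in\ [B/2,B]. \tag{9}$$

Consequently

$$c_S(x)\le\ln B+8\qquad\text{whenever }\|x\|^2\le B. \tag{10}$$

Private coordinates also let us add a point of any integer squared norm, orthogonal to all the others.

Throughout the reductions, $k$ is a constant and instances are padded to be sufficiently large.

### 3.3 Proof of Theorem 2

The data will consist of the vertices of a graph, a distant *outlier*, and a *probe* at an intermediate distance. Balanced partitions of the vertices have positive margin, a phenomenon familiar from Lloyd's algorithm in high dimension (Lederman et al., 2026). But the outlier's cluster needs a second point, and only the probe can serve. If any other cluster is slightly too wide, it captures the probe.

**The graph.** First convert the circuit, written with AND and NOT gates, into not-all-equal clauses. Introduce a variable $f$ standing for "false". Express a gate $w=w_1\wedge w_2$ by the clauses $(w_1,w_2,\neg w)$, $(w_1,f,\neg w)$ and $(w_2,f,\neg w)$, and add the clause $(\text{output},f)$. Two-literal clauses can copy wires, so we may assume that no clause repeats a variable. Satisfying inputs then correspond bijectively to complementary pairs of solutions.

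Suppose there are $m$ variables and $b$ three-literal clauses. The vertices are the $2m$ literals, together with $k-3$ extra blocks of $m$ vertices each. For each three-literal clause, put one triangle on its literals and another on their negations. Then put $b+1$ parallel edges

- between each literal and its negation;
- between the literals of each two-literal clause, and between their negations;
- between each vertex of an extra block and each vertex outside that block.

Call a partition of the vertices into $k-1$ parts *good* if each part has $m$ vertices and spans at most $b$ edges. In a good partition, each extra block is a part, and the other two parts are an assignment and its complement, satisfying the two-literal clauses. A three-literal clause contributes one edge to each of these two parts if it is satisfied, and three edges otherwise. So unordered good partitions correspond bijectively to satisfying inputs.

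**The data.** There are $n=(k-1)m+2$ points. Set

$$B=n^2|E|,\qquad K=\lceil3\ln n\rceil,\qquad\gamma=\frac1{Bm^2},\qquad v^*=B\Big(1-\frac1m\Big)+\frac{2b+1}{m^2}.$$

By (9), every part of a good partition has $v_S\le v^*-1/m^2$. Any other partition into $k-1$ parts has a part with more than $m$ vertices, or a part with $m$ vertices and more than $b$ edges. Since $B\ge4(b+1)$, that part has $v_S\ge v^*+1/m^2$.

Add an orthogonal probe $y$ with $\|y\|^2=KB$. Its cost under a vertex set $S$ is $g(v_S)$, where

$$g(v)=\ln v+\frac{(K+1)B}{v}-1,\qquad g'(v)\le-\frac KB\quad\text{on }(0,B].$$

Finally, add an orthogonal outlier $o$ with $\|o\|^2=R$, where $R$ is an integer with $|R+KB-4e^{g(v^*)-1}|\le1$. We have $\ln B+K\le g(v^*)\le\ln B+2K+1$. Hence $Bn^3/2\le R\le\mathrm{poly}(n)$, and

$$c_{\{o,y\}}(y)=c_{\{o,y\}}(o)=\ln\frac{R+KB}{4}+1\ \in\ [\,g(v^*)-\gamma,\ g(v^*)+\gamma\,]. \tag{11}$$

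**A proper partition with margin above $-\gamma$ consists of $\{o,y\}$ and a good partition.** Let $S_0$ be the part containing $o$. Then $v_{S_0}\ge R/(2n)\ge Bn^2/4$, so every cost under $S_0$ exceeds $\ln B+9$. Since $k\ge3$, some part contains neither $o$ nor $y$. By (10), every vertex costs at most $\ln B+8$ under that part. So $S_0$ contains no vertex, and $S_0=\{o,y\}$.

If the remaining parts did not form a good partition, then $y$ would cost at most $g(v^*+1/m^2)\le g(v^*)-K\gamma$ under one of them. By (11), the margin would be below $-\gamma$.

**Every such partition has margin at least $\gamma$.** We check each kind of point.

- The probe costs at least $g(v^*)+K\gamma$ under each vertex part, and at most $g(v^*)+\gamma$ under its own.
- The outlier costs at least $\ln(B/2)+R/B$ under each vertex part, and at most $\ln R+1$ under its own.
- A vertex prefers its own part to $\{o,y\}$ by at least $1$, as above. Its squared distance is $B(1-1/m)+O(|E|)$ from its own mean, and $B(1+1/m)+O(|E|)$ from the mean of any other vertex part. By (9), those two costs differ by $2/(m-1)+O(n^{-2})\ge\gamma$.

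**Conclusion.** The points are distinct, at distances between $2$ and $\mathrm{poly}(n)$. Moving each by at most $\rho\le1/2$ changes every cost by at most $\rho\cdot\mathrm{poly}(n)$, whatever the dimension. Choose $c$ so that, for $\rho=n^{-c}$, every margin changes by at most $\gamma/2$. Pad to the dimension that Lemma 6 requires for $\gamma/2$ and the perturbed diameter.

By part (a) of that lemma, every approximate local maximum of the perturbed data induces a good partition, from which a satisfying input can be read. By part (b), each labeling of such a partition comes from exactly one local maximum, which is stable. ■

### 3.4 Proof of Theorem 1

Theorem 2 covers $k\ge3$, so let $k=2$. Take a 3SAT formula with $s$ variables and, after adding unused variables, at most $s$ clauses. We use the textbook reduction to dominating set. Each variable gets a triangle, consisting of its two literals and a spare vertex, and each clause gets a vertex adjacent to its literals. A satisfying assignment gives an independent dominating set of size $s$. Conversely, a dominating set of size $s$ has one vertex in each triangle, and its literals satisfy every clause. The graph has $p\in[3s,4s]$ vertices and $O(p)$ edges.

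Set $B=p^3$, $K=\lceil5\ln p\rceil$ and $M=Ks$. The data consist of the vertices, $M$ copies of the origin, and an orthogonal outlier $o$ whose squared norm $R$ is chosen below. Thus $n=O(Kp)$.

**The cluster containing the origin.** Let $S$ consist of the copies of the origin and a set $U$ of $u\ge1$ vertices. Write $m=M+u$ and $\bar v_u=uB(m-1)/m^2$. Then $v_S=\bar v_u+2e(U)/m^2\le B$. A vertex $w$ with $\deg_U(w)$ neighbors in $U$ has cost

$$c_S(w)=\ln v_S+\frac{B(1+u/m)}{v_S}-1+\frac{2\deg_U(w)-2B\,\mathbf 1[w\in U]}{m\,v_S}. \tag{12}$$

Let $\phi(u)$ be the sum of the first three terms when $v_S=\bar v_u$, that is,

$$\phi(u)=\ln\bar v_u+\frac{M+1}{u}+1+\frac{u+1}{u(m-1)}.$$

The edges affect (12) by $O(|E|/B)$, so

$$c_S(w)=\phi(u)-\frac{2m}{u(m-1)}\mathbf 1[w\in U]+O(p^{-2}). \tag{13}$$

The last term of $\phi$ decreases with $u$, and $\ln(\bar v_{u+1}/\bar v_u)\le1/u$. Hence, for $1\le u<p$,

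$$\phi(u)-\phi(u+1)\ \ge\ \frac{M-u}{u(u+1)}\ \ge\ \frac{K-4}{4u}\ \ge\ \frac5u. \tag{14}$$

**The cluster containing the outlier.** Let $S'$ consist of $o$ and $t\ge1$ other points. Then $v_{S'}=Rt/(t+1)^2+O(B)$, and each data point $x\ne o$ has $\|x-\mu_{S'}\|^2=R/(t+1)^2+O(B)$. So

$$c_{S'}(x)=\ln R+\tau(t)+O(nB/R),\qquad\text{where }\ \tau(t)=\ln\frac{t}{(t+1)^2}+\frac1t .$$

The function $\tau$ is decreasing for $t\ge1$.

Let $\delta=1/((M+s)\bar v_s)=\Theta(p^{-4})$, and let $R$ be an integer within $1$ of $\exp(\phi(s)+\delta-\tau(p-s))$. Then $R=\Theta(Bpe^K/K)$ is polynomially bounded, and $nB/R=O(K^2e^{-K})=o(\delta)$. Therefore

$$c_{S'}(x)=\phi(s)+\delta+\tau(t)-\tau(p-s)+o(\delta)\qquad(x\ne o). \tag{15}$$

Put $\gamma=\delta/2$.

**A proper partition with margin above $-\gamma$ gives a dominating set of size $s$.** Let the partition be $(S,S')$, with $o\in S'$. If the origin were in $S'$, its cost there would be at least $\ln(R/(2n))>\ln B+9$, whereas (10) would apply to $S$. So $S$ consists of the copies of the origin and a set $U$ of $u$ vertices, with $1\le u<p$ and $t=p-u$.

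- If $u>s$, take $w\notin U$. By (13)–(15), $c_S(w)\le\phi(s)-4/s$ and $c_{S'}(w)\ge\phi(s)$.
- If $u<s$, take $w\in U$. By (13)–(15), $c_S(w)\ge\phi(s)+1/u-O(p^{-2})$ and $c_{S'}(w)\le\phi(s)+2\delta$.
- If $u=s$, suppose that some $w\notin U$ has no neighbor in $U$. The sum of the first three terms of (12) is decreasing in $v_S\le B$, so $c_S(w)\le\phi(s)$. Meanwhile $c_{S'}(w)=\phi(s)+\delta+o(\delta)$.

In each case the margin is below $-\gamma$. So $U$ is a dominating set of size $s$.

**An independent dominating set $U$ of size $s$ gives margin at least $\gamma$.** Now $v_S=\bar v_s$, and every point other than $o$ costs $\phi(s)+\delta+o(\delta)$ under $S'$. Under $S$, by (12), vertices outside $U$ cost at least $\phi(s)+2\delta$ and vertices in $U$ cost $\phi(s)-2B\delta$. The origin is closer still to $\mu_S$. The outlier costs at most $\ln R+n$ under $S'$, and at least the much larger amount $R/B$ under $S$.

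Pad to the dimension required by Lemma 6. A satisfiable formula then yields a stable local maximum, and any approximate local maximum yields a satisfying assignment. ■

## 4. Diagonal and full covariances

Both reductions start from hypergraph coloring. A coloring is *valid* if no edge is monochromatic.

**Theorem 7 (Dinur et al. (2005))** *For every constant $c\ge2$, it is NP-hard to distinguish 3-uniform hypergraphs that have a valid 2-coloring from those that have no valid $c$-coloring.*

We construct data for which a valid 2-coloring yields a stable local maximum, and any approximate local maximum yields a valid $k^2$-coloring in polynomial time. This proves Theorem 3. By adding disjoint edges on new vertices, we may assume that the hypergraph has as large a constant number of disjoint edges as we need.

### 4.1 Controlling the responsibilities

Call $C\subseteq\{1,\dots,n\}$ a *support* if $C=\{i:f(x_i)\ne0\}$ for some nonzero affine function $f$ with $f^2\in Q$. In both families, $f$ may be a coordinate. A component that ignored a support could flatten onto the hyperplane $f=0$. The next lemma makes this quantitative.

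**Lemma 8** *Suppose there are $L\ge120$ pairwise disjoint supports. At any approximate local maximum, for every component $j$:*

*(a) every support $C$ satisfies $\sum_{i\in C}r_{ij}/(1-r_{ij})\ge L/120$;*

*(b) every point owned by $j$ is within Mahalanobis distance $\sqrt{2n}$ of $\mu_j$.*

**Proof** Drop the index $j$. Let $f$ be affine with $f^2\in Q$, scaled so that $\mathbb Ef^2=1$. Since $f$ has a Gaussian distribution, $\mathbb Ef^4\le3$. With $h=f^2$, conditions (1) and (2) give

$$\frac\nu2\le\sum_ir_if(x_i)^2\le\frac{3\nu}2,\qquad\sum_ir_i(1-r_i)f(x_i)^4\le6\nu .$$

By Cauchy–Schwarz, the support $C$ of $f$ satisfies

$$\sum_{i\in C}\frac{r_i}{1-r_i}\ \ge\ \frac{(\nu/2)^2}{6\nu}=\frac{\nu}{24}.$$

So a support on which all $r_i\le1/2$ has $\sum_{i\in C}r_i\ge\nu/48$. Since $\sum_ir_i\le5\nu/4$, at most $60$ of the disjoint supports are of this kind. Each of the others contains a point with $r_i>1/2$. Hence $5\nu/4\ge(L-60)/2$, and $\nu\ge L/5$. This proves (a).

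For (b) with full covariances, take $f(x)=\langle u,\Sigma^{-1/2}(x-\mu)\rangle$ for a unit vector $u$. An owned point has $\frac34f(x_i)^2\le\frac32n$ for every $u$, as required. This argument needs $f^2\in Q$, so (b) is asserted, and used below, only for full covariances. ■

We call $r_{ij}/(1-r_{ij})$ the *odds* of $x_i$ for component $j$. Ownership means odds of at least $3$.

### 4.2 Proof of Theorem 3: diagonal covariances

The data have one point for each vertex, $k-2$ *filler* points for each edge, and $k$ *ballast* points. There are two kinds of coordinates.

- Each edge has a coordinate equal to $1$ on its three vertices and its fillers, and $0$ elsewhere.
- Each point $i$ has a coordinate equal to $H=nd$ on $i$, to $1$ on the ballast points other than $i$, and to $0$ elsewhere.

**From an approximate local maximum to a coloring.** Each edge coordinate gives a support of size $k+1$, and we may assume that $360(k+1)$ of these are disjoint. By Lemma 8(a), every component owns a point in each edge's support. The fillers account for at most $k-2$ components, so two vertices of the edge have different owners. Color each vertex by its owner, and arbitrarily if it has none. This is a valid $k$-coloring.

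**From a 2-coloring to a local maximum.** Put the two color classes in parts $1$ and $2$. Distribute the fillers of each edge among parts $3,\dots,k$, one to each, and put one ballast point in every part. Every coordinate takes at least two integer values on every part, so all fitted variances lie in $[1/(2n),H^2]$. In particular, $\kappa$ in Lemma 5 is polynomial in $H$.

A point has squared Mahalanobis distance at most $nd$ from its own part. On any other part, that point's coordinate takes only the values $0$ and $1$, so the squared distance is at least $4(H-1)^2$. Thus

$$\Gamma\ \ge\ 2(H-1)^2-\frac d2\big(n+\ln(2nH^2)\big)-\ln n\ \ge\ H,$$

and Lemma 5 provides a stable local maximum. ■

### 4.3 Proof of Theorem 3: full covariances

Let the hypergraph have $L$ edges. Take an orthonormal basis of $\mathbb R^d$ consisting of a vector $e_0$, a vector $e_v$ for each vertex, and a vector $e_C$ for each edge. For an edge $C=\{a,b,c\}$, listed in a fixed order, put $w_C=e_a+e_b-2e_c$. Let $n=k(d+1)$ and $K=24kn$. The data are:

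- the *base points* $te_0$, for $t=1,\dots,2k$;
- for each vertex $v$, the group of points $e_v+tKe_0$, for $t=1,\dots,k$;
- for each edge $C$, the group of points $e_C+(t/K)w_C$, for $t=1,\dots,k$.

The problem is invariant under scaling, and multiplying by $K$ makes the coordinates integers.

**From an approximate local maximum to a coloring.** The edge groups are $L$ disjoint supports. By Lemma 8(a), each component has odds at least $L/(120k)\ge3$ on some point of each edge group. There are $k$ components and $k$ points, so each component owns exactly one. Its odds on the other points of the group, which are owned by other components, are at most $120k/L$.

Fix a component $j$ and a vertex $v$, and let $p_C$ be the point that $j$ owns in the group of $C$. The function

$$f(x)=x^{(v)}-\sum_Cp_C^{(v)}\,x^{(C)}$$

vanishes on the base points, on the other vertex groups, and on every $p_C$. The remaining edge points have total odds at most $120k^2$ for $j$. So the group of $v$ has total odds at least $L/120-120k^2\ge3k$. Hence each component $j$ owns exactly one point $e_v+t_j(v)Ke_0$ of this group.

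Color $v$ by the pair $(t_1(v),t_2(v))$. Suppose that $C=\{a,b,c\}$ is monochromatic, and let $j\in\{1,2\}$. The points $p_a,p_b,p_c$ owned by $j$ have the same $e_0$-coordinate, so $w_C=p_a+p_b-2p_c$. By Lemma 8(b), $w_C$ has Mahalanobis length at most $4\sqrt{2n}$ under component $j$.

Let $p$ and $p'$ be the points owned by components $1$ and $2$ in the group of $C$. Under component $j$, they are within distance $(4k/K)\sqrt{2n}$ of each other, and one of them is within $\sqrt{2n}$ of $\mu_j$. Their squared distances to $\mu_j$ therefore differ by at most $24kn/K=1$, so $|q_j(p)-q_j(p')|\le1/2$. But ownership means that $q_1-q_2$ is at least $\ln3$ at $p$ and at most $-\ln3$ at $p'$. This is a contradiction, so the coloring is valid.

**From a 2-coloring to a local maximum.** Give part $j$ the base points $(2j-1)e_0$ and $2je_0$, and the point $p_C$ with $t=j$ from each edge group. From the group of $v$, give it the point $p_v$ with $t=t_j(v)$, where $t_j(v)=j$ on the first color class and $t_j(v)=j+1$ on the second. Here $k+1$ is read as $1$.

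Each part has $d+1$ points. Their differences from its first base point form a unitriangular matrix, so the parts are simplices of equal volume. The fitted components thus have equal weights and equal determinants. The inverses of these matrices have polynomially bounded entries, so $\kappa\le\mathrm{poly}(n)$.

Under the Gaussian fitted to the vertices of a simplex, a point with barycentric coordinates $\alpha$ has squared Mahalanobis distance $(d+1)\|\alpha\|^2-1$. The points of part $j$ have $\|\alpha\|^2=1$. We claim that, for every other data point, the barycentric coordinates on the two base points of part $j$ are nonzero integers. Note that $e_0$ is the difference of those base points.

- For another base point $te_0$, the two coordinates are $2j-t$ and $t-2j+1$.
- Another point in the group of $v$ is $p_v+(t-t_j(v))Ke_0$, so they are $\pm(t-t_j(v))K$.
- Another point in the group of $C=\{a,b,c\}$ is
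$$p_C+\frac{t-j}{K}(p_a+p_b-2p_c)-(t-j)\big(t_j(a)+t_j(b)-2t_j(c)\big)e_0 .$$
The numbers $t_j(a),t_j(b),t_j(c)$ take exactly two values, so the coefficient of $e_0$ is a nonzero integer.

So $\|\alpha\|^2\ge2$ for all points outside part $j$. Hence $\Gamma\ge(d+1)/2=n/(2k)$, and Lemma 5 provides a stable local maximum. ■

## 5. The EM algorithm

### 5.1 Degeneracy from almost every start

We use two known facts about iterations. The first is the analytic case of a theorem based on the Łojasiewicz inequality.

**Theorem 9 (Attouch et al. (2013))** *Let $f$ be real analytic on an open set, and let $(z_t)$ lie in a compact subset of it. Suppose there are $a,b>0$ such that $f(z_{t+1})-f(z_t)\ge a\|z_{t+1}-z_t\|^2$ and $\|\nabla f(z_{t+1})\|\le b\|z_{t+1}-z_t\|$ for all $t$. Then $(z_t)$ converges.*

**Theorem 10 (Lee et al. (2019))** *Let $T:\mathbb R^m\to\mathbb R^m$ be continuously differentiable, with $DT$ invertible everywhere. The set of points whose orbits converge to a fixed point at which $DT$ has an eigenvalue of modulus greater than $1$ has measure zero.*

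**Lemma 11** *Suppose that the single Gaussian of the family fitted to all the data has nonsingular covariance, and that there is no approximate local maximum. Then EM degenerates from almost every starting point in $\Theta$.*

**Proof** Responsibilities are defined and positive for every $q\in Q^k$. By the first hypothesis, $F$ is therefore a smooth map from all of $Q^k$ into $\Omega$.

Consider a run that does not degenerate. It lies in a compact convex subset of $\Omega$, on which $A$ is strongly convex and $\nabla G$ is Lipschitz. For consecutive iterates $q$ and $q'$, the convexity of $G$ and (4) give

$$\mathcal L(q')-\mathcal L(q)\ \ge\ A(q)-A(q')-\nabla A(q')[q-q']\ \ge\ a\|q'-q\|^2,$$

$$\|\nabla\mathcal L(q')\|=\|\nabla G(q')-\nabla G(q)\|\le b\|q'-q\|.$$

By Theorem 9, the run converges to a fixed point $q^*\in\Omega$. There $\nabla\mathcal L=0$, so (1) holds, and hence (2) fails. By (4), $DF(q^*)$ has an eigenvalue greater than $2$.

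Theorem 10 does not apply directly, because $DF$ is singular. Let $Z$ be the subspace of those $h\in Q^k$ for which $h_1(x_i)=\dots=h_k(x_i)$ for every $i$. Responsibilities are constant on cosets of $Z$, so $F$ induces a smooth map $T$ of the vector space $Q^k/Z$.

At every $q$, the kernel of $\nabla^2G(q)$ is exactly $Z$. By (4), $DF(q)$ is self-adjoint for the inner product $\nabla^2A(F(q))$ and has kernel $Z$. Hence $DT$ is invertible everywhere, and its eigenvalues are the nonzero eigenvalues of $DF$.

By Theorem 10, the starting points of runs that do not degenerate project into a null subset of $Q^k/Z$. The preimage of this subset in $\Omega\cong\Theta\times\mathbb R$ is null. It is also invariant along the factor $\mathbb R$, since common constants lie in $Z$. By Fubini's theorem, it meets $\Theta$ in a null set. ■

### 5.2 Proof of Theorem 4

Use the instances of Sections 3 and 4. The spherical instances contain two distinct points, the diagonal instances have no constant coordinate, and the full instances affinely span $\mathbb R^d$. So the first hypothesis of Lemma 11 always holds.

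On a "no" instance there is no approximate local maximum, and Lemma 11 shows that EM degenerates from almost every start.

On a "yes" instance there is a stable local maximum, at which $0\preceq\nabla^2G\prec\nabla^2A$. By (4), all eigenvalues of $DF$ there lie in $[0,1)$, so EM converges to it from a neighborhood. ■
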